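\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rms}[1]{\Vert #1\Vert_{L^2}}

\begin{document}
\title{\LARGE Linear Speedup for Federated TD Learning over Erasure Channels:\\ A Short Proof by First Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dal Fabbro, Mitra and Pappas proved that federated temporal difference learning achieves a linear speedup in the number of agents when samples are Markovian, messages are quantized, and packets are lost. We give a short, elementary proof of their theorem. We consider the first time at which the mean-square error exceeds the claimed bound. Until that time, the bound itself controls both the error and the noise, so the iterate barely moves during a mixing time. A single expansion of the squared error then shows that the crossing cannot occur. The argument needs no preliminary stability result, no separate recursion for the burn-in period, and no Poisson equation. It also proves more: the product of the mixing time and the quantizer's distortion is replaced by their maximum.
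\end{abstract}

\section{Introduction}
How much work does it take to show that $N$ agents can evaluate a policy $N$ times faster than one? For temporal difference (TD) learning \cite{sutton,tsitsiklis} with independent samples, a few lines suffice. With Markovian samples, the iterate is correlated with the observation used to update it. The standard remedy \cite{bhandari,srikant} is to replace the iterate by its value one mixing time earlier. The cost of this replacement depends on the size of the iterates, which is what one is trying to bound. In a federated problem, one must escape this circle without losing the factor $1/N$ in the variance.

Linear speedups under Markovian sampling were obtained in \cite{khodadadian,wang}. Dal Fabbro, Mitra and Pappas \cite{source} proved one for \texttt{QFedTD}, an algorithm whose agents send quantized TD directions over erasure channels. Their proof combines a second-moment lemma, a displacement lemma obtained by iterating a growth recursion, a five-term decomposition of the Markovian bias, and another growth recursion for the burn-in period. A similar chain of lemmas appears in later work on delays \cite{dasa}.

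The closest simplification we know is due to Mitra \cite{mitra}; see also \cite{li}. For a single agent, he proves by induction that the mean-square error stays below a constant, with a separate lemma for the base case, and derives a rate in a second pass. That constant enters the error floor. It is at least the single-agent noise level, so the argument as it stands gives no speedup. Another approach uses the Poisson equation \cite{haque,lee}. It requires bounds on the solution of that equation, whereas the theorem of \cite{source} is stated in terms of a mixing time at a single precision.

\textbf{Contributions.} We prove the theorem of \cite{source} in full from one variance estimate and one first-crossing argument. The idea is to \emph{use the final bound as the induction hypothesis, and to measure the noise in units of that same bound}. Every estimate then becomes a multiple of a single number, and the induction closes by comparing numerical coefficients. Stability, burn-in and the rate are settled together, and no recursion is unrolled. The proof also shows that the costs of mixing and quantization do not multiply, in either the step-size condition or the error floor.

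Two ingredients are borrowed. Conditioning one mixing time into the past comes from \cite{bhandari,srikant}, and controlling the resulting error by strong induction comes from \cite{mitra}. Arguing at the first crossing of a decaying bound is, moreover, the classical Razumikhin technique for systems with delay; see \cite{mao,wu} for stochastic versions. We do not invoke any theorem of these papers.

\section{System Model and Problem Formulation}
We work in the model of \cite{source}. A policy $\mu$ in a Markov decision process with finite state space $\mathcal S$ and discount factor $\gamma\in(0,1)$ induces a transition matrix $P_\mu$ and rewards $R_\mu(s)$, with $|R_\mu(s)|\le\bar r$. We write $\|\cdot\|$ for the Euclidean norm.

\textbf{Policy Evaluation with Linear Function Approximation.} The value function of $\mu$ is approximated by $\Phi\theta$, where $\theta\in\R^m$. The matrix $\Phi$ has independent columns, and its rows $\phi_s$ satisfy $\|\phi_s\|\le1$. An observed transition $o=(s,R_\mu(s),s')$ gives the TD direction
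\[
g(\theta,o)=\big(R_\mu(s)+\gamma\langle\phi_{s'},\theta\rangle-\langle\phi_s,\theta\rangle\big)\phi_s .
\]

\textbf{Communication Model and Algorithm.} The $N$ agents follow independent trajectories of $P_\mu$ from a common initial state. At time $k$, agent $i$ observes its transition $o_{i,k}$, computes $g(\theta_k,o_{i,k})$ at the server's current parameter, and quantizes the result.

\begin{definition}[Unbiased quantizer]\label{def:quant}
A random map $\mathcal Q:\R^m\to\R^m$ is an unbiased quantizer with distortion $\zeta\ge0$ if $\E\mathcal Q(y)=y$ and $\E\|\mathcal Q(y)-y\|^2\le\zeta\|y\|^2$ for every $y$.
\end{definition}

The message arrives if a Bernoulli variable $b_{i,k}$ of mean $p\in(0,1]$ equals one. Each erasure and each call to the quantizer uses fresh randomness, independent of the trajectories. From a fixed $\theta_0$, and with step-size $\alpha>0$, \texttt{QFedTD} performs the update
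\begin{equation}\label{eq:update}
\boxed{\theta_{k+1}=\theta_k+\alpha v_k,\qquad v_k=\frac1N\sum_{i=1}^N b_{i,k}\,\mathcal Q\big(g(\theta_k,o_{i,k})\big).}
\end{equation}

\section{Main Result}
\begin{assumption}\label{ass:ergodic}
The matrix $P_\mu$ is irreducible and aperiodic.
\end{assumption}

Let $\pi$ be the stationary distribution, let $D=\operatorname{diag}(\pi)$, and let $\omega\in(0,1]$ be the least eigenvalue of $\Phi^\top D\Phi$. The mean of $g(\theta,o)$ over a stationary transition is
\[
\bar g(\theta)=\Phi^\top D\,(R_\mu+\gamma P_\mu\Phi\theta-\Phi\theta).
\]
The target $\theta^*$ is the unique solution of the projected Bellman equation, that is, of $\bar g(\theta^*)=0$ \cite{tsitsiklis}.

\begin{definition}[Mixing time]\label{def:mix}
Let $\tau_\epsilon$ be the least positive integer such that
\[
\big\|\E[g(\theta,o_{i,k})\mid o_{i,0}=o]-\bar g(\theta)\big\|\le\epsilon(\|\theta\|+1)
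\]
for all $k\ge\tau_\epsilon$, all $\theta\in\R^m$, and all transitions $o$ of the chain.
\end{definition}

As in \cite{source}, we take $\epsilon=\alpha^q$ with $q\ge2$, and set $\tau=\tau_\epsilon$, $\sigma=\max\{1,\bar r,\|\theta^*\|\}$ and $\delta_k=\|\theta_k-\theta^*\|$. We also abbreviate
\[
\lambda=\omega(1-\gamma),\qquad \rho=1-\alpha\lambda p,\qquad \kappa=\max\{\tau,\zeta\}.
\]

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{ass:ergodic} holds and $\alpha\le\lambda/(4096\,\kappa)$. Then, for every $T\ge0$, the iterates \eqref{eq:update} satisfy
\begin{equation}\label{eq:main}
\E[\delta_T^2]\le B_T^2:=\rho^T\big(4\delta_0^2+2p\sigma^2\big)+\frac{\sigma^2}{\lambda}\left(\frac{4096\,\alpha\kappa}{N}+\alpha^3\right).
\end{equation}
\end{theorem}

\textbf{Discussion.} Put $\zeta'=\max\{1,\zeta\}$. Theorem~1 of \cite{source} asserts that there are universal constants $C_0,C_2,C_3\ge1$ such that, for $\alpha\le\lambda/(C_0\tau\zeta')$ and $T\ge2\tau$,
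\[
\E[\delta_T^2]\le\rho^T\big(4\delta_0^2+2p\sigma^2\big)+\frac{\tau\sigma^2}{\lambda}\left(\frac{C_2\alpha\zeta'}{N}+C_3\alpha^3\right).
\]
Since $\kappa\le\tau\zeta'$ and $\tau\ge1$, Theorem~\ref{th:main} implies this with $C_0=C_2=4096$ and $C_3=1$. The proof in \cite{source} gives $6446$, $5162$ and $61$. In addition, \eqref{eq:main} is unaffected by quantization as long as $\zeta\le\tau$. Tuning the step-size makes the speedup explicit.

\begin{corollary}\label{cor:speedup}
If $NT\ge2$, $\alpha=\dfrac{\log(NT)}{\lambda pT}$ and $T\ge\dfrac{4096\sqrt N\,\kappa\log(NT)}{\lambda^2p}$, then
\[
\E[\delta_T^2]\le\frac{4\delta_0^2+2\sigma^2}{NT}+\frac{4097\,\kappa\,\sigma^2\log(NT)}{p\lambda^2\,NT}.
\]
\end{corollary}

\section{Proof of the Main Result}
For a random vector $X$, let $\rms{X}=(\E\|X\|^2)^{1/2}$. Put $x_k=\theta_k-\theta^*$ and $d_k=\rms{x_k}$, so that our goal is $d_k\le B_k$. Let $\F_k$ be generated by the observations up to time $k$ and the channel randomness up to time $k-1$. We split the update direction as
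\[
v_k=u_k+w_k,\qquad u_k=\E[v_k\mid\F_k]=p\,G_k(\theta_k),\qquad G_k(\theta)=\frac1N\sum_{i=1}^Ng(\theta,o_{i,k}).
\]
The channel errors $w_k$ are martingale differences. Hence they are mutually orthogonal in $L^2$, and $w_k$ is orthogonal to $u_k$. We need three standard facts about TD \cite{tsitsiklis,bhandari}, which we prove for completeness.

\begin{lemma}\label{lem:basic}
For all $\theta,\theta'$ and $o$,
\[
\|g(\theta,o)-g(\theta',o)\|\le2\|\theta-\theta'\|,\qquad \|g(\theta^*,o)\|\le3\sigma,\qquad \langle\theta-\theta^*,\bar g(\theta)\rangle\le-\lambda\|\theta-\theta^*\|^2 .
\]
\end{lemma}
\begin{proof}
The first two bounds follow from $\|\phi_s\|\le1$. For the third, let $f(s)=\langle\phi_s,\theta-\theta^*\rangle$ and let $(s,s')$ be a stationary transition. By $\bar g(\theta^*)=0$ and Cauchy--Schwarz,
\[
\langle\theta-\theta^*,\bar g(\theta)\rangle=\gamma\E[f(s)f(s')]-\E[f(s)^2]\le-(1-\gamma)\E[f(s)^2]\le-\lambda\|\theta-\theta^*\|^2.\qedhere
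\]
\end{proof}

\textbf{Outline of the proof.} Lemma~\ref{lem:key} bounds the update by a multiple of $B_k$ whenever $d_k\le B_k$. So the error can cross $B_k$ only if it was already close to it one mixing time earlier. In that case the negative drift in Lemma~\ref{lem:basic} pulls the error down faster than $B_k$ decreases.

We first read off some properties of $B_k$ from \eqref{eq:main} and the condition $\alpha\kappa\le\lambda/4096$. It decreases slowly:
\begin{equation}\label{eq:slow}
\rho B_k^2\le B_{k+1}^2\le B_k^2,\qquad \rho^{\tau+1}\ge1-2\alpha\tau\ge0.99 .
\end{equation}
Because $B_k^2\ge\sigma^2\alpha^3/\lambda$, it also dominates the mixing error:
\begin{equation}\label{eq:eps}
\epsilon\sigma\le\alpha^2\sigma\le\sqrt{\alpha\lambda}\,B_k\le\lambda B_k/64 .
\end{equation}

\begin{lemma}[Size of one update]\label{lem:key}
Define $h>0$ by $\alpha\kappa h^2=p\lambda/64$. If $d_k\le B_k$, then
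\[
\rms{u_k}\le hB_k\qquad\text{and}\qquad\rms{w_k}\le\sqrt\kappa\,hB_k .
\]
\end{lemma}
\begin{proof}
Write $h=8\sqrt p\,L$, where $L^2=\lambda/(4096\,\alpha\kappa)\ge1$. By \eqref{eq:main}, $\sigma/\sqrt N\le LB_k$, and so
\[
2d_k+3\sigma/\sqrt N\le5LB_k .
\]
Given $\F_k$, the $N$ summands in \eqref{eq:update} are independent. By Definition~\ref{def:quant} and Lemma~\ref{lem:basic}, each has conditional second moment at most $p(1+\zeta)(2\delta_k+3\sigma)^2$. Their variances add, and $1+\zeta\le2\kappa$, so
\[
\rms{w_k}\le\sqrt{2p\kappa/N}\,(2d_k+3\sigma)\le5\sqrt{2p\kappa}\,LB_k\le\sqrt\kappa\,hB_k .
\]

Next, $G_k(\theta^*)$ is an average of $N$ independent vectors of norm at most $3\sigma$. It therefore lies within $3\sigma/\sqrt N$ of its mean $m_k$ in $L^2$. If $k\ge\tau$, then $\|m_k\|\le2\epsilon\sigma\le B_k$ by Definition~\ref{def:mix} and \eqref{eq:eps}. If $k<\tau$, then $\|m_k\|\le3\sigma$ and $B_k^2\ge2\rho^\tau p\sigma^2\ge p\sigma^2$. In both cases $\sqrt p\,\|m_k\|\le3B_k$. As $G_k$ is $2$-Lipschitz,
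\[
\rms{u_k}\le p\big(2d_k+3\sigma/\sqrt N+\|m_k\|\big)\le5pLB_k+3\sqrt p\,B_k\le hB_k.\qedhere
\]
\end{proof}

\begin{remark}
Neither $N$ nor $\zeta$ appears in the rest of the proof. The floor in $B_k$ has absorbed the sampling and channel noise, and its transient term has absorbed the bias due to the non-stationary start.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
We have $d_0\le B_0/2$. Suppose that the theorem fails, and let $k+1$ be the first time with $d_{k+1}>B_{k+1}$. Put $t=\max\{k-\tau,0\}$ and $B=B_t$. Lemma~\ref{lem:key} applies at the times $t,\dots,k$, and $B$ is the largest of $B_t,\dots,B_k$.

\emph{Step 1: the error was already large at time $t$.} For $t\le j\le k+1$, the sum $x_j-x_t=\alpha\sum_{\ell=t}^{j-1}(u_\ell+w_\ell)$ has at most $\tau+1\le2\kappa$ terms. The triangle inequality for the $u_\ell$ and orthogonality of the $w_\ell$ give
\begin{equation}\label{eq:move}
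\rms{x_j-x_t}\le\alpha\big(2\kappa+\sqrt{2\kappa}\sqrt\kappa\big)hB\le4\alpha\kappa hB=\tfrac12\sqrt{\alpha\kappa p\lambda}\,B\le\lambda B/128 .
\end{equation}
By \eqref{eq:slow}, $d_{k+1}>B_{k+1}\ge0.99B$. Hence $0.9B\le d_t\le B$. Since $d_0\le B_0/2$, this rules out $t=0$, and so $t=k-\tau$.

\emph{Step 2: a large error must decrease.} The iterate $\theta_t$ is $\F_t$-measurable. By the Markov property and Definition~\ref{def:mix}, $\E[G_k(\theta_t)\mid\F_t]$ differs from $\bar g(\theta_t)$ by at most $\epsilon(\|\theta_t\|+1)\le\epsilon(\delta_t+2\sigma)$. We use this with Lemma~\ref{lem:basic} and Cauchy--Schwarz, and then apply \eqref{eq:eps}, \eqref{eq:move} and $\epsilon\le\lambda/64$:
\begin{align*}
\E\langle x_t,G_k(\theta_k)\rangle
&\le\E\langle x_t,G_k(\theta_t)\rangle+2d_t\rms{x_k-x_t}\\
&\le-\lambda d_t^2+d_t\big(\epsilon d_t+2\epsilon\sigma+2\rms{x_k-x_t}\big)\\
&\le\big(-0.81+\tfrac1{64}+\tfrac1{32}+\tfrac1{64}\big)\lambda B^2\le-0.7\,\lambda B^2 .
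\end{align*}
Now expand the squared error, and use Lemma~\ref{lem:key}, \eqref{eq:move} and $\alpha\kappa h^2=p\lambda/64$:
\begin{align*}
d_{k+1}^2-d_k^2
&=2\alpha p\,\E\langle x_t,G_k(\theta_k)\rangle+2\alpha\,\E\langle x_k-x_t,u_k\rangle+\alpha^2\big(\rms{u_k}^2+\rms{w_k}^2\big)\\
&\le-1.4\,\alpha p\lambda B^2+8\alpha^2\kappa h^2B^2+2\alpha^2\kappa h^2B^2\\
&=\big(-1.4+\tfrac{10}{64}\big)\alpha p\lambda B^2\le-\alpha p\lambda B_k^2 .
\end{align*}
As $d_k\le B_k$, we conclude that $d_{k+1}^2\le\rho B_k^2\le B_{k+1}^2$. This contradicts the choice of $k$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:speedup}}]
The condition on $T$ says that $\alpha\le\lambda/(4096\sqrt N\kappa)$. Thus Theorem~\ref{th:main} applies, and $\alpha^3\le\alpha\kappa/N$. Also $\rho^T\le e^{-\alpha\lambda pT}=1/(NT)$. Substituting these bounds and the value of $\alpha$ into \eqref{eq:main} gives the claim.
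\end{proof}

\begin{thebibliography}{99}

\bibitem{sutton}
R.~S. Sutton, ``Learning to predict by the methods of temporal differences,'' \emph{Machine Learning}, vol.~3, no.~1, pp. 9--44, 1988.

\bibitem{tsitsiklis}
J.~N. Tsitsiklis and B.~Van~Roy, ``An analysis of temporal-difference learning with function approximation,'' \emph{IEEE Transactions on Automatic Control}, vol.~42, no.~5, pp. 674--690, 1997.

\bibitem{bhandari}
J.~Bhandari, D.~Russo, and R.~Singal, ``A finite time analysis of temporal difference learning with linear function approximation,'' in \emph{Conference on Learning Theory}, 2018, pp. 1691--1692.

\bibitem{srikant}
R.~Srikant and L.~Ying, ``Finite-time error bounds for linear stochastic approximation and TD learning,'' in \emph{Conference on Learning Theory}, 2019, pp. 2803--2830.

\bibitem{khodadadian}
S.~Khodadadian, P.~Sharma, G.~Joshi, and S.~T. Maguluri, ``Federated reinforcement learning: Linear speedup under Markovian sampling,'' in \emph{International Conference on Machine Learning}, 2022, pp. 10997--11057.

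\bibitem{wang}
H.~Wang, A.~Mitra, H.~Hassani, G.~J. Pappas, and J.~Anderson, ``Federated temporal difference learning with linear function approximation under environmental heterogeneity,'' arXiv:2302.02212, 2023.

\bibitem{source}
N.~Dal~Fabbro, A.~Mitra, and G.~J. Pappas, ``Federated TD learning over finite-rate erasure channels: Linear speedup under Markovian sampling,'' arXiv:2305.08104, 2023.

\bibitem{dasa}
N.~Dal~Fabbro, A.~Adibi, H.~V. Poor, S.~R. Kulkarni, A.~Mitra, and G.~J. Pappas, ``DASA: Delay-adaptive multi-agent stochastic approximation,'' arXiv:2403.17247, 2024.

\bibitem{mitra}
A.~Mitra, ``A simple finite-time analysis of TD learning with linear function approximation,'' arXiv:2403.02476, 2024.

\bibitem{li}
Y.~Li, M.~Schmidt, R.~Babanezhad, and S.~Vaswani, ``Towards parameter-free temporal difference learning,'' arXiv:2603.02577, 2026.

\bibitem{haque}
S.~U. Haque and S.~T. Maguluri, ``Stochastic approximation with unbounded Markovian noise: A general-purpose theorem,'' arXiv:2410.21704, 2024.

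\bibitem{lee}
W.-C. Lee and F.~Orabona, ``A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak--Ruppert averaging,'' arXiv:2606.24981, 2026.

\bibitem{mao}
X.~Mao, ``Razumikhin-type theorems on exponential stability of stochastic functional differential equations,'' \emph{Stochastic Processes and their Applications}, vol.~65, no.~2, pp. 233--250, 1996.

\bibitem{wu}
F.~Wu, X.~Mao, and P.~E. Kloeden, ``Discrete Razumikhin-type technique and stability of the Euler--Maruyama method to stochastic functional differential equations,'' \emph{Discrete and Continuous Dynamical Systems}, vol.~33, no.~2, pp. 885--903, 2013.

\end{thebibliography}
\end{document}
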